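\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathfrak T}
\newcommand{\bb}{\mathbf b}
\newcommand{\cb}{\mathbf c}
\newcommand{\e}{\mathbf e}
\newcommand{\h}{\mathbf h}
\newcommand{\q}{\mathbf q}
\newcommand{\ub}{\mathbf u}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\B}{\mathbf B}
\newcommand{\D}{\mathbf D}
\newcommand{\G}{\mathbf G}
\newcommand{\Hb}{\mathbf H}
\newcommand{\I}{\mathbf I}
\newcommand{\M}{\mathbf M}
\newcommand{\N}{\mathbf N}
\newcommand{\Pb}{\mathbf P}
\newcommand{\Q}{\mathbf Q}
\newcommand{\Sb}{\mathbf S}
\newcommand{\Tb}{\mathbf T}
\newcommand{\V}{\mathbf V}
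\newcommand{\Zb}{\bar{\mathbf Z}}
\newcommand{\0}{\mathbf 0}
\newcommand{\1}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\den}{den}

\title{Smallest supports of optimal designs in heteroscedastic models with covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model with $v$ treatments, treatment-dependent variances and $m$ covariates, optimal approximate designs are far from unique. We ask how few support points such a design can have when treatment contrasts and all covariate effects are estimated under a $\Phi_p$-criterion, $-\infty<p\le0$. For covariates in the cube and fixed $v$, product designs need at least $v(m+1)$ points, and linear programming guarantees about $m^2/2$. We show that the minimum is $m+o(m)$, and that it is $m+O(\log m)$ if $m$ is a power of two. The excess over $m$ stays bounded along some infinite sequence of $m$ if and only if all variances are equal and the optimal treatment proportions are rational. In every other case it is at least $(1-o(1))\log_2\log_2 m$. The obstruction is arithmetic. It is absent on the ball, where we find the minimum exactly. It is present on all standardized covariate regions with integer inner products, and for this class the lower bound is sharp, including its constant.
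\end{abstract}

\section{Introduction}

In an experiment that compares several treatments, the precision of a response may depend on the treatment, and its mean may also depend on covariates whose effects are of interest. For such models, \cite{Atkinson} and \cite{WangAi} obtained $D$-optimal approximate designs, and \cite{Rosa} obtained optimal product designs for general eigenvalue-based criteria.

A product design repeats the whole covariate design under each treatment. This is inconvenient, because efficient rounding (\cite{PR}) needs at least one trial for each support point. Following \cite{RosaHarman}, \cite{Rosa} therefore used linear programming to pass to a sparser optimal design. The size of the resulting support is bounded by the rank of the constraints, which for $v$ treatments and $m$ two-level covariates equals
\begin{equation}\label{eLP}
v(m+1)+m(m-1)/2 .
\end{equation}
Another option is to keep the product form and to use an orthogonal array for the covariates (cf.\ \cite{Grasshoff}), which requires at least $v(m+1)$ points. The model, however, has only $m+v$ identifiable parameters. In this paper, we ask how close to this number the support of an optimal design can be, and whether unequal variances change the answer.

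For a given small problem, the sparsest optimal designs can be found by enumerating the vertices of the polytope of optimal designs; see \cite{HFR}. For equal variances and equally weighted trials, related questions have been studied for optimum covariate designs (\cite{LopesTroya}, \cite{Das}) and for nearly saturated asymmetrical orthogonal arrays (\cite{MukerjeeWu}). In those settings, the treatment proportions are rational by definition. Here they are real numbers dictated by the criterion, and the support points may carry arbitrary weights.

In Section \ref{sOpt}, we characterize all $\Phi_p$-optimal designs and solve the problem for covariates in a ball, where fewer than $m+2v$ points always suffice. Section \ref{sLower} shows that the cube behaves differently, as do qualitative covariates. There, any inequality among the variances, however slight, forces at least $m+(1-o(1))\log_2\log_2 m$ support points. The reason is that a support of size $m+r$, with $m$ large, forces the shares of the treatments in the total precision to be rational, with a denominator bounded in terms of $r$ alone (Theorem \ref{tRigid}).

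In Section \ref{sCube}, we construct optimal designs on the cube with $m+o(m)$ points for arbitrary variances. This is asymptotically the smallest possible size. It is smaller than \eqref{eLP} by a factor of order $m$, and smaller than that of any product design by a factor of asymptotically at least $v$. The conclusions for the cube are collected in Theorem \ref{tMain}, and examples are given in Section \ref{sEx}.

\subsection{Notation}

We write $\I_n$ for the identity matrix, $\1$ and $\0$ for vectors of ones and zeros, $\e_i$ for the $i$th unit vector, and $\preceq$ for the Loewner order. For $\pi\in\R^v$, let $\den(\pi)$ be the least positive integer $d$ with $d\pi\in\Z^v$, and let $\den(\pi)=\infty$ if there is none.

A \emph{Hadamard order} is the order of a square $\pm1$ matrix with orthogonal columns. The least Hadamard order strictly greater than $b$ is denoted by $h(b)$. The Hadamard conjecture states that all positive multiples of four are Hadamard orders. We assume it only where we say so.

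\subsection{The model}

We work with the model
\begin{equation}\label{eModel}
y(i,\z)=\tau_i+\mu+\z^T\beta+\varepsilon(i,\z),\qquad i\in\{1,\ldots,v\},\quad \z\in\T\subset\R^m,
\end{equation}
where $v\ge2$. The errors are uncorrelated, with zero means and variances $\sigma^2/\lambda_i$ for known $\lambda_i>0$. The parameters of interest are $\Q^T\tau$ and $\beta$. As in \cite{Rosa}, the $v\times s$ matrix $\Q$ has full column rank, $\Q^T\1=\0$, and its rows $\q_1^T,\ldots,\q_v^T$ are nonzero.

A design $\xi$ is a finitely supported probability measure on $\{1,\ldots,v\}\times\T$. Its marginal treatment design is given by $w_i=\sum_\z\xi(i,\z)$. For $w>0$, put
$$
\M_1(w)=\diag(\lambda_1w_1,\ldots,\lambda_vw_v),\qquad
\Lambda(w)=\sum_i\lambda_iw_i,
$$
and $\N_\Q(w)=(\Q^T\M_1^{-1}(w)\Q)^{-1}$. A design is feasible if $\Q^T\tau$ and $\beta$ are estimable. Its information matrix $\N(\xi)$ is then the inverse of the normalized covariance matrix of their weighted least squares estimator.

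Throughout, $p\in(-\infty,0]$. A feasible design is $\Phi_p$-optimal if it minimizes $\psi(\N(\xi))$, where $\psi(\N)=\tr(\N^p)$ for $p<0$ and $\psi(\N)=-\log\det\N$ for $p=0$. The values $p=0$ and $p=-1$ give $D$- and $A$-optimality. On positive definite matrices, $\psi$ is strictly convex, strictly decreasing in the Loewner order, and invariant under orthogonal conjugation. The map $w\mapsto\N_\Q(w)$ is concave in the Loewner order. See \cite{puk}, Chapters 3 and 6, for these standard facts.

\subsection{Covariate regions}

We call $\T$ \emph{standardized} if $\|\z\|^2\le m$ for all $\z\in\T$, and some finitely supported probability measure $\alpha$ on $\T$ has mean $\0$ and second moment matrix $\I_m$. We call a standardized region \emph{integral} if $\z^T\z'\in\Z$ for all $\z,\z'\in\T$ with $\|\z\|^2=\|\z'\|^2=m$.

The cube $[-1,1]^m$ is integral, and so is each discretization of it that contains its vertices. A qualitative covariate with $\ell$ levels can be coded by the vertices of a centered regular simplex in $\R^{\ell-1}$, with squared norms $\ell-1$ and mutual inner products $-1$. Cartesian products of such sets are integral, which covers all additive models with qualitative covariates. The ball of radius $\sqrt m$ is standardized, but it is not integral for $m\ge2$.

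\section{Optimal designs and their supports}\label{sOpt}

Let $\T$ be standardized and let $\pi\in\R^v$ be a probability vector. We say that a design $\eta$ is a \emph{$\pi$-array} if
\begin{equation}\label{eArray}
\sum_\z\eta(i,\z)=\pi_i,\quad \sum_\z\eta(i,\z)\z=\0\quad(i=1,\ldots,v),\qquad
\sum_{i,\z}\eta(i,\z)\z\z^T=\I_m .
\end{equation}
The product $\pi\otimes\alpha$ is an example. Taking the trace in the last condition shows that $\|\z\|^2=m$ at all support points. The smallest support size of a $\pi$-array is denoted by $\nu(\T,\pi)$.

The conditions in the next proposition correspond to the sufficient conditions in Theorem 3 of \cite{Rosa}. Lower bounds require their necessity, so we give a direct proof. Let $\D(w)=\diag(\N_\Q(w),\Lambda(w)\I_m)$.

\begin{proposition}\label{pChar}
The function $\psi(\D(w))$ has a unique minimizer $w^*$ among the treatment designs $w>0$. Put $\pi_i^*=\lambda_iw_i^*/\Lambda(w^*)$. On a standardized region $\T$, a design $\xi$ is $\Phi_p$-optimal if and only if $\eta(i,\z)=\lambda_i\xi(i,\z)/\Lambda(w^*)$ is a $\pi^*$-array. The smallest support size of a $\Phi_p$-optimal design is $\nu(\T,\pi^*)$.
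\end{proposition}

\begin{proof}
The eigenvalues of $\N_\Q^{-1}(w)$ are bounded away from zero, and
\begin{equation}\label{eTrace}
\tr\N_\Q^{-1}(w)=\sum_i\|\q_i\|^2/(\lambda_iw_i)
\end{equation}
tends to infinity as $\min_iw_i\to0$. So does $\psi(\D(w))$, and hence a minimizer exists. If $w$ and $w'$ are minimizers, then the concavity of $\D$ and the strict convexity and monotonicity of $\psi$ give $\D(w)=\D(w')=\D((w+w')/2)$. Since \eqref{eTrace} is strictly convex, $w=w'$.

Let $\xi$ be feasible. Its marginal $w$ is positive, because no row of $\Q$ vanishes. Let $\Zb$ be the $v\times m$ matrix with rows $w_i^{-1}\sum_\z\xi(i,\z)\z^T$, and let $\Tb=\sum_{i,\z}\lambda_i\xi(i,\z)\z\z^T$. The moment matrix for the parameters $(\tau+\mu\1,\beta)$ is
$$
\begin{bmatrix}\M_1&\M_1\Zb\\ \Zb^T\M_1&\Tb\end{bmatrix}.
$$
Its Schur complement $\Sb=\Tb-\Zb^T\M_1\Zb$ is nonsingular, since $\beta$ is estimable. With $\Hb=\Q^T\Zb$, block inversion gives
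$$
\N(\xi)=\begin{bmatrix}\N_\Q^{-1}+\Hb\Sb^{-1}\Hb^T&-\Hb\Sb^{-1}\\-\Sb^{-1}\Hb^T&\Sb^{-1}\end{bmatrix}^{-1}
=\begin{bmatrix}\N_\Q&\N_\Q\Hb\\ \Hb^T\N_\Q&\Sb+\Hb^T\N_\Q\Hb\end{bmatrix}.
$$
The matrix $\M_1^{-1/2}\Q\N_\Q\Q^T\M_1^{-1/2}$ is an orthogonal projector, so $\Q\N_\Q\Q^T\preceq\M_1$. The lower right block of $\N(\xi)$ thus satisfies $\N_{22}\preceq\Tb$, and $\tr\N_{22}\le\tr\Tb\le m\Lambda(w)$.

Average the conjugates of $\N(\xi)$ by $\diag(\I_s,\mathbf U)$ over all signed permutation matrices $\mathbf U$. The result is $\diag(\N_\Q,m^{-1}\tr(\N_{22})\I_m)\preceq\D(w)$. Therefore $\psi(\N(\xi))\ge\psi(\D(w))$, with equality if and only if $\N(\xi)=\D(w)$, that is, $\Hb=\0$ and $\Sb=\Lambda(w)\I_m$. Because $\tr\Sb\le m\Lambda(w)-\tr(\Zb^T\M_1\Zb)$, this is equivalent to $\Zb=\0$ and $\Tb=\Lambda(w)\I_m$.

The design $w^*\otimes\alpha$ satisfies these equalities. Hence $\xi$ is optimal exactly when it satisfies them with $w=w^*$, which is \eqref{eArray} for $\eta$. Finally, each $\pi^*$-array $\eta$ arises in this way from the design $\xi(i,\z)=\Lambda(w^*)\eta(i,\z)/\lambda_i$, which has the same support.
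\end{proof}

The number $\pi_i^*$ is the share of treatment $i$ in the total precision. It depends on $m$, but not otherwise on $\T$. If the variances are equal, then $\Lambda$ is constant, and $\pi^*=w^*$ is the $\Phi_p$-optimal marginal treatment design for $\Q^T\tau$, whatever the value of $m$. Otherwise, some share becomes small as $m$ grows.

\begin{lemma}\label{lShare}
Fix $\lambda$, $\Q$ and $p$, and suppose that the $\lambda_i$ are not all equal. Then $\min_i\pi_i^*=O(m^{-1/(1-p)})$. If $p=0$, then $\pi_i^*=O(1/m)$ for each $i$ with $\lambda_i<\max_l\lambda_l$.
\end{lemma}

\begin{proof}
Let $\lambda_1$ be the largest of the $\lambda_i$. Put $\kappa=-p$ and $\V=\N_\Q^{-1}(w)$. Up to a negative factor that does not depend on $i$, the derivative of $\psi(\D(w))$ with respect to $w_i$ is
$$
\frac{a_i}{w_i}+m\lambda_i\Lambda(w)^{-\kappa-1},\qquad\text{where}\quad
a_i=\frac{\q_i^T\V^{\kappa-1}\q_i}{\lambda_iw_i}\ge0,\quad \sum_ia_i=\tr\V^\kappa .
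$$
At $w^*$, these derivatives coincide. Comparing the indices $i$ and $1$ and using $\Lambda\le\lambda_1$, we obtain
$$
\tr(\V^\kappa)/w_i^*\ge m(\lambda_1-\lambda_i)\lambda_1^{-\kappa-1}.
$$
By \eqref{eTrace}, $\tr\V^\kappa=O((\min_lw_l^*)^{-\kappa})$. Thus $w_i^*(\min_lw^*_l)^\kappa=O(1/m)$ whenever $\lambda_i<\lambda_1$. Both claims follow, since $\pi_i^*=O(w_i^*)$.
\end{proof}

Linear algebra gives a first lower bound on the support size, and on the ball there is no other obstruction.

\begin{theorem}\label{tBall}
For each standardized region $\T$ and each $\pi>0$,
\begin{equation}\label{eBall}
\nu(\T,\pi)\ge v+\sum_{i=1}^v\lceil m\pi_i\rceil .
\end{equation}
Equality holds for the ball of radius $\sqrt m$. In particular, on the ball the smallest support of a $\Phi_p$-optimal design has between $m+v$ and $m+2v-1$ points.
\end{theorem}

\begin{proof}
Let $k_i=\lceil m\pi_i\rceil$. In a $\pi$-array, the matrix $\B_i=\sum_\z\eta(i,\z)\z\z^T\preceq\I_m$ has trace $m\pi_i$, so its rank is at least $k_i$. The points used with treatment $i$ have weighted mean zero, so they are linearly dependent. Hence there are at least $k_i+1$ of them.

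For the ball, list each number $m\pi_i/k_i$ exactly $k_i$ times. These numbers lie in $[0,1]$ and sum to $m$. By the theorem of \cite{Horn}, any such list is the diagonal of a projector $\mathbf X\mathbf X^T$ with $\mathbf X^T\mathbf X=\I_m$. Grouping the rows of $\mathbf X$ gives $\I_m=\sum_i\B_i$, where $\B_i$ is nonnegative definite, with trace $m\pi_i$ and rank at most $k_i$.

We now use the rotation argument of \cite{SturmZhang}. Write $\diag(\pi_i,\B_i)=\sum_l\y_l\y_l^T$ with at most $k_i+1$ linearly independent vectors $\y_l=(t_l,\x_l^T)^T$. The values $f(\y_l)=\|\x_l\|^2-mt_l^2$ sum to zero. If $f(\y_l)>0>f(\y_{l'})$, replace these two vectors by
$$
\y_l\cos\phi+\y_{l'}\sin\phi\quad\text{and}\quad-\y_l\sin\phi+\y_{l'}\cos\phi,
$$
choosing $\phi$ so that $f$ vanishes at the first one. This preserves $\sum_l\y_l\y_l^T$ and linear independence. After finitely many steps, $f(\y_l)=0$ for all $l$, and then $t_l\ne0$. For each $i$, give weight $t_l^2$ to the point $(i,\x_l/t_l)$. The result is a $\pi$-array with at most $\sum_i(k_i+1)$ points.
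\end{proof}

\section{Optimal designs on integral regions}\label{sLower}

Consider a $\pi$-array with $\pi>0$, support points $(i_j,\z_j)$ and weights $\omega_j$, $j=1,\ldots,m+r$. By Theorem \ref{tBall}, $r\ge v\ge2$. Let $J_i=\{j:i_j=i\}$. We move the problem from $\R^m$ to $\R^r$ by completing the array to an orthogonal matrix, a device known in frame theory as the Naimark complement. For equal weights, arithmetic conditions on pairs of rows of a nearly saturated array were used by \cite{MukerjeeWu}.

\begin{lemma}\label{lComp}
There are vectors $\ub_j\in\R^r$ such that, with $\cb_i=\sum_{j\in J_i}\omega_j\ub_j$,
\begin{itemize}
\item[(a)] $\ub_j^T\ub_l=-\z_j^T\z_l$ for $j\neq l$, and $\omega_j=1/(m+\|\ub_j\|^2)\le1/m$;
\item[(b)] $\sum_j\omega_j\ub_j\ub_j^T=\I_r$;
\item[(c)] $\cb_i^T\ub_l$ equals $1$ for $l\in J_i$ and $0$ otherwise, and $\|\cb_i\|^2=\pi_i$.
\end{itemize}
\end{lemma}

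\begin{proof}
The matrix with rows $\sqrt{\omega_j}\,\z_j^T$ has orthonormal columns. Complete it to an orthogonal matrix with rows $\sqrt{\omega_j}\,(\z_j^T,\ub_j^T)$. Orthonormality of the new columns is (b). Orthonormality of the rows means that $\omega_j(\z_j^T\z_l+\ub_j^T\ub_l)$ equals $1$ for $j=l$ and $0$ otherwise, which gives (a). Summing this identity over $j\in J_i$ and using $\sum_{j\in J_i}\omega_j\z_j=\0$ gives the first part of (c). Then $\|\cb_i\|^2=\sum_{l\in J_i}\omega_l\cb_i^T\ub_l=\pi_i$.
\end{proof}

The saturated case $r=v$ shows what to expect. Here the $\cb_i$ form an orthogonal basis, so $\ub_j=\cb_i/\pi_i$ for $j\in J_i$. Each $J_i$ has at least two elements, so on an integral region $1/\pi_i$ is an integer by (a). Thus $\sum_i\pi_i=1$ is a decomposition of one into $v$ unit fractions. The denominators in such a decomposition are at most doubly exponential in $v$ (\cite{Curtiss}).

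We extend the classical greedy argument for unit fractions to arbitrary $r$, with Gram determinants in place of denominators. The difficulty is that the weights are arbitrary, so the numbers $\|\ub_j\|^2$ need not be integers. The next lemma shows that few short vectors are affected.

\begin{lemma}\label{lFew}
Let finitely many vectors $\ub_j\in\R^r$ satisfy $\ub_j^T\ub_l\in\Z$ for $j\ne l$, and let $L>0$. At most $r+(2L+1)^r$ indices $j$ satisfy both $\|\ub_j\|^2\le L$ and $\|\ub_j\|^2\notin\Z$.
\end{lemma}

\begin{proof}
The vectors with these indices are pairwise distinct, because $\ub_j=\ub_l$ with $j\ne l$ implies $\|\ub_j\|^2\in\Z$. Select from them a basis of their span; it has at most $r$ elements. Each of the remaining vectors is determined by its inner products with the basis vectors, and these are integers in $[-L,L]$.
\end{proof}

\begin{theorem}\label{tRigid}
Let $\T\subset\R^m$ be integral, let $\pi>0$, and suppose that there is a $\pi$-array with $m+r$ support points. If $m\ge(2r)^{(r+1)2^r}$, then $\pi$ is rational and $\den(\pi)\le(2r)^{2^r}$.
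\end{theorem}

\begin{proof}
Take the vectors of Lemma \ref{lComp}; their inner products are integers for $j\ne l$. We successively select linearly independent vectors $\ub_{j_1},\ldots,\ub_{j_t}$ with integer squared norms. Their Gram matrix $\G_t$ has integer entries, so $\Delta_t=\det\G_t$ is a positive integer. We maintain the inequality
\begin{equation}\label{eInd}
2r\Delta_t\le(2r)^{2^t},
\end{equation}
starting from $t=0$ and $\Delta_0=1$.

Let $\Pb$ be the projector onto the orthogonal complement of the selected vectors. By Lemma \ref{lComp}(c), the vector $\bb_i=(\cb_i^T\ub_{j_1},\ldots,\cb_i^T\ub_{j_t})^T$ has entries in $\{0,1\}$, and
\begin{equation}\label{eSplit}
\pi_i=\bb_i^T\G_t^{-1}\bb_i+\|\Pb\cb_i\|^2 .
\end{equation}
The first term, which is zero for $t=0$, is an integer multiple of $1/\Delta_t$. If $\Pb\cb_i=\0$ for all $i$, then $\den(\pi)\le\Delta_t$, and the theorem follows from \eqref{eInd}. This happens at the latest when $t=r$.

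Suppose therefore that $t\le r-1$ and that some $\Pb\cb_i$ is nonzero. Since $\sum_i\pi_i=1$, equation \eqref{eSplit} shows that $\sum_i\|\Pb\cb_i\|^2$ is a positive integer multiple of $1/\Delta_t$. Let $J=\{j:\Pb\ub_j\ne\0\}$. The Cauchy--Schwarz inequality and Lemma \ref{lComp}(b) give
$$
\|\Pb\cb_i\|^2=\sum_{j\in J_i\cap J}\omega_j\ub_j^T\Pb\cb_i
\le\Big(\sum_{j\in J_i\cap J}\omega_j\Big)^{1/2}\|\Pb\cb_i\| .
$$
Consequently,
\begin{equation}\label{eMass}
\sum_{j\in J}\omega_j\ge\sum_i\|\Pb\cb_i\|^2\ge\frac1{\Delta_t}.
\end{equation}

Put $L=2r\Delta_t\ge4$. Because $\sum_j\omega_j\|\ub_j\|^2=r$, the indices with $\|\ub_j\|^2>L$ have total weight at most $r/L=1/(2\Delta_t)$. By \eqref{eInd} and $t\le r-1$, we have $L^{2r+2}\le(2r)^{(r+1)2^r}\le m$. Lemmas \ref{lComp}(a) and \ref{lFew} then show that the indices with non-integer $\|\ub_j\|^2\le L$ have total weight at most
$$
\frac{r+(2L+1)^r}{m}\le\frac{(2L+2)^r}{L^{2r+2}}\le\frac1{L^2}<\frac1{2\Delta_t}.
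$$
In view of \eqref{eMass}, there is an index $j\in J$ for which $\|\ub_j\|^2$ is an integer not exceeding $L$. Select it as $j_{t+1}$. Then $\Delta_{t+1}=\Delta_t\|\Pb\ub_j\|^2\le\Delta_tL$, so $2r\Delta_{t+1}\le L^2$, and \eqref{eInd} holds for $t+1$.
\end{proof}

We say that $(\lambda,\Q,p)$ is a \emph{rational homoscedastic} problem if $\lambda_1=\cdots=\lambda_v$ and the $\Phi_p$-optimal marginal treatment design for $\Q^T\tau$ has rational weights. For all other problems, Theorem \ref{tRigid} gives a growing lower bound.

\begin{theorem}\label{tLower}
Fix $\lambda$, $\Q$ and $p$.

(i) If the problem is not rational homoscedastic, then each $\Phi_p$-optimal design on an integral region in $\R^m$ has at least
$$
m+(1-o(1))\log_2\log_2m
$$
support points as $m\to\infty$, uniformly over the regions.

(ii) Let $p=0$ and $\lambda_1>\lambda_i$ for all $i>1$. For infinitely many $m$, there is a finite integral region in $\R^m$ that carries a $D$-optimal design with at most $m+\log_2\log_2m+O(1)$ support points.
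\end{theorem}

\begin{proof}
(i) If the variances are equal, then $\den(\pi^*)=\infty$. Otherwise, Lemma \ref{lShare} gives $\den(\pi^*)\ge1/\min_i\pi^*_i\ge cm^{1/(1-p)}$ for some $c>0$. In both cases, $X=\min\{m,\den(\pi^*)\}$ satisfies $\log_2\log_2X\ge\log_2\log_2m-O(1)$ for large $m$. If an optimal design has $m+r$ points, then $X\le(2r)^{(r+1)2^r}$ by Proposition \ref{pChar} and Theorem \ref{tRigid}. Hence
$$
r+\log_2\big((r+1)\log_2(2r)\big)\ge\log_2\log_2m-O(1),
$$
which implies the claim.

(ii) By Lemma \ref{lShare}, there is a positive integer $C$ with $1-\pi_1^*\le C/m$ for all $m$. Define $y_1=1$ and $y_{j+1}=y_j(y_j+1)$, so that the numbers $y_j+1$ form Sylvester's sequence. For $k\ge2$, induction gives
$$
\sum_{j<k}\frac1{y_j+1}+\frac1{y_k}=1,\qquad y_k\ge2^{2^{k-2}},
$$
and $y_j+1$ divides $y_k$ for $j<k$. Let $m=Cy_k$. Decompose $\R^m$ into orthogonal subspaces of dimensions $m/(y_j+1)$, $j<k$, and one more subspace of dimension $C$.

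In the $j$th subspace, take the vertices of a centered regular simplex with squared norms $m$. Their mutual inner products equal $-(y_j+1)$. In the last subspace, take an orthogonal basis with squared norms $m$, together with its negative. Let $\T$ consist of all these points; all their inner products are integers.

Spread the weight $1/(y_j+1)$ uniformly over the $j$th simplex, with treatment $1$. Over the last $2C$ points, spread uniformly the weight $\pi_1^*-1+C/m\ge0$ with treatment $1$, and the weight $\pi_i^*$ with each treatment $i>1$. Every part has mean zero. Each subspace receives total weight equal to its dimension divided by $m$, so the second moment matrix is $\I_m$. Thus $\T$ is integral, and we have a $\pi^*$-array with at most $m-C+k-1+2Cv$ points. It remains to note that $k\le\log_2\log_2m+2$.
\end{proof}

\section{Sparse optimal designs on the cube}\label{sCube}

Arrays on the cube are supported on its vertices. We write $\nu_m(\pi)=\nu(\{-1,1\}^m,\pi)$, and we allow zero entries in $\pi$. The following lemma is a weighted form of two standard constructions of orthogonal arrays (see \cite{HSS}). In the second one, each row of the Hadamard matrix may be combined with a different array.

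\begin{lemma}\label{lGlue}
(i) We have $\nu_b(\e_i)\le h(b)$, and $\nu_1(\pi)$ is twice the number of nonzero entries of $\pi$.

(ii) Let $a$ be a Hadamard order, let $m\le ab$, and let $\pi$ be the average of probability vectors $\pi^1,\ldots,\pi^a$. Then $\nu_m(\pi)\le\sum_{t=1}^a\nu_b(\pi^t)$.
\end{lemma}

\begin{proof}
(i) Normalize a Hadamard matrix of order $h(b)$ so that its first column is $\1$, keep $b$ of the other columns, and give all rows the same weight. In dimension one, each treatment of positive weight uses the points $1$ and $-1$ equally.

(ii) Let $\h_1^T,\ldots,\h_a^T$ be the rows of a Hadamard matrix, and let $\eta_t$ be a smallest $\pi^t$-array on $\{-1,1\}^b$. Give the weight $\eta_t(i,\z)/a$ to the point $(i,\h_t\otimes\z)$. Treatment $i$ then has weight $\pi_i$ and mean zero. The second moment matrix is $a^{-1}\sum_t\h_t\h_t^T\otimes\I_b=\I_{ab}$. Deleting $ab-m$ coordinates preserves \eqref{eArray} and does not enlarge the support.
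\end{proof}

We use two known facts about Hadamard orders. First, $2(\ell+1)$ is a Hadamard order for every odd prime $\ell$ (\cite{Paley}), and $[x-x^{0.525},x]$ contains a prime for all large $x$ (\cite{BHP}). Hence
\begin{equation}\label{eGap}
\delta(m):=\max_{1\le b\le m}(h(b)-b)=O(m^{0.525}).
\end{equation}
Under the Hadamard conjecture, $\delta(m)\le4$. Second, without any conjecture,
\begin{equation}\label{eGolay}
h(2^j)\le2^j+4\qquad(j\ge0);
\end{equation}
see \cite{Turyn}. Indeed, $h(1)=2$ and $h(2)=4$. For $j\ge2$, take a Golay pair $A,B$ of length $2^{j-2}$. The aperiodic autocorrelations of the four sequences $(1,\pm A)$, $(1,\pm B)$ sum to zero at all nonzero shifts, so the array of \cite{GS} turns them into a Hadamard matrix of order $4(2^{j-2}+1)$.

The construction below applies Lemma \ref{lGlue} recursively, but only to the parts of the array that are shared by several treatments.

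\begin{theorem}\label{tUpper}
Let $\pi\in\R^v$ be a probability vector.

(i) For every $m$,
$$
\nu_m(\pi)\le m+\delta(m)+(v-1)\big((\delta(m)+1)\lceil\log_2m\rceil+2\big).
$$

(ii) If $m=a2^k$, where $a$ is a Hadamard order, then
$$
\nu_m(\pi)\le m+4a+(v-1)(4k+2).
$$
If, in addition, $a\pi\in\Z^v$, then $\nu_m(\pi)\le m+4a$.
\end{theorem}

\begin{proof}
In case (i), put $a=1$ and $k=\lceil\log_2m\rceil$. Divide $[0,1]$ into consecutive segments of lengths $\pi_1,\ldots,\pi_v$, using at most $v-1$ cut points. For an interval $E\subseteq[0,1]$, let $\pi^E_i$ be the proportion of $E$ covered by the $i$th segment.

Start with the partition of $[0,1]$ into $a$ equal intervals, each labeled with the dimension $b(E)=m/a$. In each round, take every interval that has $b(E)>1$ and a cut point in its interior. Replace it by its two halves, both labeled $\lceil b(E)/2\rceil$. There are at most $k$ rounds, with at most $v-1$ splits in each. The total number of splits is thus $S\le(v-1)k$, and the final partition $\mathcal E$ has $a+S$ intervals. Lemma \ref{lGlue}(ii), applied with order $a$ at the start and with order $2$ at each split, gives
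$$
\nu_m(\pi)\le\sum_{E\in\mathcal E}\nu_{b(E)}(\pi^E).
$$

If $E\in\mathcal E$ has no cut point in its interior, then $\pi^E$ is a unit vector, and the corresponding term is at most $h(b(E))$. If it has $c\ge1$ such points, then $b(E)=1$, and the term is $2(c+1)=h(1)+2c$. Therefore
$$
\nu_m(\pi)\le\sum_{E\in\mathcal E}h(b(E))+2(v-1).
$$
In case (i), each split increases $\sum_Eb(E)$ by at most one, so $\sum_Eh(b(E))\le m+S+(1+S)\delta(m)$. In case (ii), the labels are powers of two and sum to $m$, so $\sum_Eh(b(E))\le m+4(a+S)$ by \eqref{eGolay}. Finally, if $a\pi\in\Z^v$, then no initial interval has a cut point in its interior, and $\nu_m(\pi)\le ah(2^k)\le m+4a$.
\end{proof}

We can now combine the upper and lower bounds.

\begin{theorem}\label{tMain}
Fix $\lambda$, $\Q$ and $p\in(-\infty,0]$. Let $n_m$ be the smallest support size of a $\Phi_p$-optimal design in model \eqref{eModel} with $\{-1,1\}^m\subseteq\T\subseteq[-1,1]^m$.

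(i) We have $n_m=m+O(m^{0.525}\log m)$. Moreover, $n_m=m+O(\log m)$ when $m$ runs through the powers of two, and for all $m$ if the Hadamard conjecture holds.

(ii) If the problem is rational homoscedastic, then $n_m-m$ is bounded along an infinite sequence of $m$. Under the Hadamard conjecture, it is bounded over all $m$.

(iii) In every other case, $n_m-m\ge(1-o(1))\log_2\log_2m$.
\end{theorem}

\begin{proof}
By Proposition \ref{pChar} and Theorem \ref{tBall}, $n_m=\nu_m(\pi^*)\ge m+v$. The bounds in Theorem \ref{tUpper} are uniform in $\pi$, so together with \eqref{eGap} they give (i). Part (iii) is a case of Theorem \ref{tLower}.

In (ii), the vector $\pi^*$ is rational and does not depend on $m$. By Dirichlet's theorem, there is an odd prime $\ell\equiv-1$ modulo $\den(\pi^*)$. Then $a=2(\ell+1)$ is a Hadamard order with $a\pi^*\in\Z^v$, so $n_m\le m+4a$ for all $m=a2^k$. Under the Hadamard conjecture, Lemma \ref{lGlue} gives $n_m\le ah(\lceil m/a\rceil)\le m+5a$ for all $m$.
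\end{proof}

\paragraph{Remarks}
\begin{itemize}
\item The construction in Theorem \ref{tUpper} needs only $w^*$ and $O(\log m)$ Hadamard matrices. It does not pass through the $v2^m$ candidate points, which are the variables of the linear program of \cite{Rosa}.
\item The averaging argument in Proposition \ref{pChar} shows that $\Phi(\N(\xi))\le\Phi(\D(w))$ for every eigenvalue-based information function $\Phi$. Hence, whenever a feasible $\Phi$-optimal design on the cube exists, there is one that obeys the bounds of Theorem \ref{tUpper}. This includes $E$-optimality. The necessity of \eqref{eArray} relies on strict convexity, and we do not claim the lower bounds for $E$-optimality.
\end{itemize}

\section{Examples}\label{sEx}

In all examples, the covariates range over the cube and the test treatments are compared with a control, so $\Q=(-\1,\I_{v-1})^T$.

\begin{example}\label{exSmall}
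Let $v=m=3$ and $\lambda=(9,1,1)^T$. In Example 1 of \cite{Rosa}, the $A$-optimal product design with $24$ points is reduced to a design with $10$ points. We show that no further reduction is possible.

Here $w^*\approx(0.236,0.382,0.382)^T$, and $\pi_2^*=\pi_3^*\approx0.132$ lies strictly between $1/8$ and $1/4$. Write the vertices of the cube as $\pm\x_1,\ldots,\pm\x_4$ with $\sum_l\x_l=\0$; up to a multiple, this is the only linear relation among the $\x_l$. The matrices $\x_l\x_l^T$ are linearly independent and sum to $4\I_3$. Thus a $\pi^*$-array gives total weight $1/4$ to each diagonal $\{\pm\x_l\}$. The zero mean condition says that $d_i=\eta(i,\x_l)-\eta(i,-\x_l)$ does not depend on $l$. Hence each treatment either uses only complete diagonals or meets all four of them.

As $\pi_1^*>1/2$, treatment $1$ meets at least three diagonals, so it has at least four points. If another treatment has more than two points, then it has at least four, and the total is at least $10$. Otherwise, treatments $2$ and $3$ use one diagonal each, and these differ because $\pi_2^*+\pi_3^*>1/4$. Treatment $1$ has weight $1/4-\pi_2^*>0$ on both of them, so $|d_1|<1/4$. It must then use both ends of the other two diagonals. This gives at least $6+2+2=10$ points.
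\end{example}

\begin{example}\label{exLarge}
Keep the treatments and the criterion of Example \ref{exSmall}, and let $m=64$. Minimizing $2/(9w_1)+1/w_2+1/w_3+64/\Lambda(w)$ gives $w_2^*=w_3^*\approx0.230$ and $64\pi_2^*\approx2.77$. Scale $[0,1]$ to $[0,64]$ and order the treatments as $2,3,1$, so that the cut points are approximately $2.77$ and $5.54$. Table \ref{tbl} shows the partition from the proof of Theorem \ref{tUpper}.

The resulting $A$-optimal design has $88$ support points, and the lower bound \eqref{eBall} is $68$. In comparison, every optimal product design has at least $195$ points, and the bound \eqref{eLP} is $2211$.
\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{l|ccccccccc}
\hline
Left endpoint of $E$ & 0 & 2 & 3 & 4 & 5 & 6 & 8 & 16 & 32\\
Dimension $b(E)$ & 2 & 1 & 1 & 1 & 1 & 2 & 8 & 16 & 32\\
Treatments & 2 & 2,\,3 & 3 & 3 & 3,\,1 & 1 & 1 & 1 & 1\\
Support points & 4 & 4 & 2 & 2 & 4 & 4 & 12 & 20 & 36\\
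\hline
\end{tabular}
\caption{The parts of the $A$-optimal design in Example \ref{exLarge}.}\label{tbl}
\end{table}

\begin{example}
Let all variances be equal, and let $t=v-1$ be the number of test treatments. The $D$-optimal marginal treatment design is uniform, so Theorem \ref{tMain}(ii) applies for every $t$. The $A$-optimal one minimizes $t/w_1+\sum_{i>1}1/w_i$, which gives
$$
w_1^*=\frac1{1+\sqrt t},\qquad w_i^*=\frac1{t+\sqrt t}\quad(i>1).
$$
Thus, for $A$-optimality, $n_m-m$ tends to infinity if and only if the number of test treatments is not a perfect square.
\end{example}

\section{Discussion}

To the first order in $m$, an optimal design on the cube needs one support point per parameter, whatever the variances are. The treatments can divide the covariate directions among themselves instead of each repeating a full covariate design. Heteroscedasticity shows in the second-order term. It pushes the precision share of some treatment towards zero, and by Theorem \ref{tRigid} this cannot be reconciled with a bounded number of additional points. The comparison with the ball shows that the rank conditions alone do not detect this effect.

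The lower bounds concern exactly optimal approximate designs. They do not exclude highly efficient designs with smaller supports.

We have not determined the order of $n_m-m$ on the cube. For problems that are not rational homoscedastic and for $m$ a power of two, it lies between $\log\log m$ and $\log m$. By Theorem \ref{tLower}(ii), the integrality of the inner products cannot give a better general lower bound, so an improvement would have to use further properties of $\pm1$ vectors.

\end{document}
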